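# A semiparametric estimator of elliptical densities with a pointwise oracle bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate an elliptical density on $\mathbb R^d$, with $d\ge2$ fixed, from an independent sample when location, scatter and generator are unknown. With probability at least $1-n^{-2}$, and at all points simultaneously, the error of our estimator is at most a constant times the bias–variance bound for a kernel estimator that knows the location, the scatter and the best local bandwidth. This holds for $n\ge n_0(d)$ and for every elliptical density, without moment or smoothness conditions. For bounded generators of Hölder smoothness $\beta>0$, not exceeding the kernel order, the estimator attains the strong uniform rate $(\ln n/n)^{\beta/(2\beta+1)}$ away from the centre without knowing $\beta$. For $d=2$ this rate holds on the whole plane. For $d\ge3$, a version that uses $\beta$ attains $(\ln\ln n/n)^{2\beta/(4\beta+d)}$ on the whole space. Both rates are optimal, including the logarithmic factors.

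*AMS subject classifications:* 62G07; 62G20; 62H12

*Keywords:* Elliptical distributions; Kernel density estimator; Oracle inequality; Strong convergence

## 1. Introduction

The accuracy of nonparametric density estimators deteriorates quickly with the dimension. Elliptical symmetry is a classical remedy, since it leaves only a function of one variable to be estimated. An elliptical density on $\mathbb R^d$, $d\ge2$, has the form

$$f(x)=g(q(x)),\qquad q(x)=(x-\mu)^T\Sigma^{-1}(x-\mu).\tag{1.1}$$

Here $\mu\in\mathbb R^d$, the matrix $\Sigma$ is positive definite, and the generator $g:\mathbb R^+\to\mathbb R^+$ is a Borel function on $\mathbb R^+=[0,\infty)$. We fix the scale by $\det\Sigma=1$, so that no moments are needed.

Kernel estimators for this model go back to Stute and Werner [17] and to Cui and He [4]. Liebscher [11, Theorem 3.1] treated the case in which all parameters are unknown. He assumed a moment of order greater than four, parameter estimators obeying a law of the iterated logarithm, and a bounded generator with a bounded derivative of even order $p\ge2$. On compact sets not containing $\mu$ he obtained the one-dimensional rate $(\ln n/n)^{p/(2p+1)}$. On compact sets containing $\mu$ his bound is at best $(\ln n/n)^{2/(d+4)}$, whatever the value of $p$.

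Later work includes an extension to star-shaped distributions [12] and sieve estimators [1]. Ryan and Derumigny [15] studied the tuning of Liebscher's estimator for known $\mu$ and $\Sigma$. Xu and Samworth [21] proved Hellinger risk bounds for log-concave densities, with additional terms for the errors in location and scatter.

We show that such additional terms can be avoided at every point and for every elliptical density. Theorem 3.1 gives, up to a constant depending on the dimension and the tuning of the estimator, the error bound that would be available if $\mu$, $\Sigma$ and the best bandwidth at each point were known. It covers heavy tails and generators with jumps or poles. For Hölder generators it extends the one-dimensional rate to every smoothness $\beta>0$, given a kernel of sufficient order. This needs a new estimator of the parameters: for $\beta<1/2$, an estimator centred at the sample mean cannot attain that rate (Remark 3.5). We also determine the optimal strong rate on sets containing the centre. Under Liebscher's assumptions its exponent is $2p/(4p+d)$, which exceeds $2/(d+4)$.

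Several ingredients come from earlier work. Estimating a centre by inverting a test of symmetry is an old idea [16]. Compton and Valiant [3] used square roots of interval counts for this purpose on the line, and our test is a multivariate version of theirs. Empirical process tests of elliptical symmetry appear in [8]. The bandwidth rule is Lepski's method [9] in the form of Goldenshluger and Nemirovski [7]. Pointwise oracle inequalities with an unknown structural parameter are known for the single-index model [6,10], and exponents like ours at the centre occur in regression with a degenerate design [5].

The new step is geometric. Suppose that a distribution is invariant under the symmetries of one ellipsoid and nearly invariant under those of another. We show that it is then nearly invariant under all translations and volume-preserving linear maps no larger than the discrepancy between the ellipsoids. This forces the generator to be nearly constant over the distances by which the estimated radii can be wrong.

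Section 2 defines the estimators, Section 3 states the results, and Section 4 contains the proofs.

## 2. Estimators

Let $X_1,X_2,\dots$ be independent with distribution $P$ and density (1.1). Let $P_n$ be the empirical distribution of the first $n$ observations. The variable $q(X_1)$ has the distribution

$$\nu(ds)=s_d\,s^{d/2-1}g(s)\,ds,\qquad s_d=\pi^{d/2}/\Gamma(d/2).$$

We begin with the parameters. A *band* is a set $\{x:Q(x)\in J\}$, where $Q$ is a polynomial of degree at most two and $J$ is an interval, possibly unbounded. Let $\mathscr A$ be the class of intersections of four bands. It is invariant under invertible affine maps. Put

$$\varepsilon_n^2=\frac4n\Big(4(d+1)(d+2)\ln(2n+1)+\ln(8n^2)\Big).$$

A pair $(\mu',\Sigma')$, with $\Sigma'$ positive definite and $\det\Sigma'=1$, is *accepted* if

$$\big|\sqrt{P_n(VA)}-\sqrt{P_n(A)}\big|\le2\varepsilon_n\tag{2.1}$$

for all $A\in\mathscr A$ and all maps $Vx=\mu'+\Sigma'^{1/2}R\,\Sigma'^{-1/2}(x-\mu')$ with $R$ orthogonal. Let $(\hat\mu_n,\hat\Sigma_n)$ be any accepted pair, or $(0,I)$ if there is none. Acceptance is a semialgebraic condition on the pair and the data, so a Borel selection exists [19, Chapter 6]. Our results hold for every such selection. Write

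$$\hat q(x)=(x-\hat\mu_n)^T\hat\Sigma_n^{-1}(x-\hat\mu_n),\qquad Y_i=\hat q(X_i).$$

Next we estimate $g$. Define two measures on $(0,\infty)$ by

$$N(J)=\int_Jg(s)\,ds,\qquad \hat N(J)=\frac1{ns_d}\sum_{i:\,Y_i\in J}Y_i^{1-d/2}.$$

For $t\ge0$ and $h>0$ let

$$W(t,h)=[t+h/2,\,t+h],\qquad w(t,h)=h(t+h)^{d/2-1},\qquad \eta(t,h)=\frac{\varepsilon_n}{\sqrt{w(t,h)}}.$$

The shell $\{q\in W(t,h)\}$ has volume of order $w(t,h)$. Let $K$ be a kernel supported on $[1/2,1]$. For a measure $M$ put

$$G_M(t,h)=\frac1h\int K\Big(\frac{s-t}h\Big)M(ds),\qquad S_M(t,h)=\eta(t,h)\Big(\sqrt{M(W(t,h))/h}+\eta(t,h)\Big).$$

We write $G,S$ when $M=N$, and $\hat G,\hat S$ when $M=\hat N$. Thus $\hat G(t,h)$ is a kernel estimator of $g(t)$, and $\hat S(t,h)$ measures its stochastic error. The support of $K$ keeps the weights $Y_i^{1-d/2}$ comparable within each window, even at $t=0$.

Finally we choose the bandwidth from $\mathbb D=\{2^j:j\in\mathbb Z\}$. Fix $\kappa\ge1$ and let

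$$I(t,h)=\big[\hat G(t,h)-\kappa\hat S(t,h),\ \hat G(t,h)+\kappa\hat S(t,h)\big].$$

Call $h\in\mathbb D$ *admissible at* $t$ if the intervals $I(t,h')$, $h'\in\mathbb D$, $h'\le h$, have a common point. With $\sup\emptyset=-\infty$, define

$$\hat g_n(t)=\max\Big\{0,\ \sup_{h\text{ admissible at }t}\big(\hat G(t,h)-\kappa\hat S(t,h)\big)\Big\},\qquad \hat f_n(x)=\hat g_n(\hat q(x)).\tag{2.2}$$

## 3. Asymptotic properties of the density estimators

Throughout, $p\ge1$ is an integer and the kernel satisfies the following condition.

**Condition $\mathscr K(p)$.** $K$ is continuously differentiable on $[1/2,1]$ and zero elsewhere. Moreover, $\int K(u)\,du=1$ and $\int u^jK(u)\,du=0$ for $1\le j<p$.

**Example.** For each $p$ there is such a kernel that is a polynomial on $[1/2,1]$. For $p=2$ one may take $K(u)=56-72u$ there.

The local behaviour of $g$ enters through two quantities, which may be infinite:

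$$\bar g(t,h)=\sup_{t\le s\le t+h}g(s),\qquad E(t,h)=\inf_{\deg Q<p}\ \sup_{t\le s\le t+h}|g(s)-Q(s)|.$$

The infimum is over polynomials in one variable.

**Theorem 3.1.** *There are constants $n_0=n_0(d)$ and $\kappa_0,C$, the latter two depending only on $d,p,K$, with the following property. Let $\kappa\ge\kappa_0$ and $n\ge n_0$, and let $f$ be any density of the form (1.1). Then, with probability at least $1-n^{-2}$, for all $x\in\mathbb R^d$ and with $t=q(x)$,*

$$|\hat f_n(x)-f(x)|\le C\kappa\inf_{h>0}\left\{E(t,h)+\sqrt{\frac{\bar g(t,h)\ln n}{n\,w(t,h)}}+\frac{\ln n}{n\,w(t,h)}\right\}.\tag{3.1}$$

The three terms are the bias bound and the two terms of Bernstein's inequality for the kernel estimator computed with the true $\mu$ and $\Sigma$. The errors of $\hat\mu_n$ and $\hat\Sigma_n$ do not appear.

For example, let $g(t)=c(1+t)^{-(d+a)/2}$ with $a>0$, which includes the Cauchy distribution. Let $t\ge1$ and $z=t^{a/2}\ln n/n\le1$. Choosing $h=tz^{1/(2p+1)}$ in (3.1) bounds the *relative* error by a constant times $z^{p/(2p+1)}$.

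For the classical setting we use the following condition.

**Condition $\mathscr H(\beta,\Lambda)$.** Here $\beta>0$ and $k=\lceil\beta\rceil-1$. The generator satisfies $g\le\Lambda$ and $|g^{(k)}(s)-g^{(k)}(t)|\le\Lambda|s-t|^{\beta-k}$ on $\mathbb R^+$.

Put

$$r_n(t)=\min\left\{\Big(\frac{\ln n}n\Big)^{2\beta/(4\beta+d)},\ \Big(\frac{\ln n}{n\,t^{d/2-1}}\Big)^{\beta/(2\beta+1)}\right\}.$$

At $t=0$ this means the first term. For $d=2$ the two terms coincide.

**Corollary 3.2.** *Let $\kappa\ge\kappa_0$, and suppose that $\mathscr H(\beta,\Lambda)$ holds for some $\beta\le p$. Then*

$$\sup_{x\in\mathbb R^d}\frac{|\hat f_n(x)-f(x)|}{r_n(q(x))}=O(1)\quad a.s.$$

*In particular, the uniform error is $O((\ln n/n)^{\beta/(2\beta+1)})$ a.s. outside any neighbourhood of $\mu$, and $O((\ln n/n)^{2\beta/(4\beta+d)})$ a.s. on $\mathbb R^d$.*

The assumptions of [11, Theorem 3.1] imply $\mathscr H(p,\Lambda)$ for some $\Lambda$. The corollary therefore recovers the optimized rate of that theorem away from $\mu$ and improves it by a power of $n$ near $\mu$. It needs no moments, no compact domain and no knowledge of $\beta$.

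If $d\ge3$ and $\beta$ is known, the logarithm in the global rate can be reduced.

**Theorem 3.3.** *Let $d\ge3$, and suppose that $\mathscr H(\beta,\Lambda)$ holds with $\beta\le p$. Put $h_n=(\ln\ln n/n)^{2/(4\beta+d)}$ and $\check f_n(x)=\hat G(\hat q(x),h_n)$. Then*

$$\sup_{x\in\mathbb R^d}|\check f_n(x)-f(x)|=O\Big((\ln\ln n/n)^{2\beta/(4\beta+d)}\Big)\quad a.s.$$

The next theorem gives the matching lower bounds. They hold even when the parameters are known.

**Theorem 3.4.** *Let $d\ge2$, $\beta>0$, $\mu=0$ and $\Sigma=I$. There are constants $\Lambda,c>0$ such that, for every sequence of estimators $\tilde f_n$, each of the following holds for some generator satisfying $\mathscr H(\beta,\Lambda)$.*

(a) *For given $n\ge2$ and $|x|\le1$,* $\ \mathbb P\{|\tilde f_n(x)-f(x)|\ge c\,r_n(|x|^2)\}\ge n^{-1/2}/4$.

(b) $\displaystyle\limsup_{n\to\infty}\,(n/\ln n)^{\beta/(2\beta+1)}\sup_{1\le|x|\le2}|\tilde f_n(x)-f(x)|\ge c\quad a.s.$

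(c) $\displaystyle\limsup_{n\to\infty}\,(n/\ln\ln n)^{2\beta/(4\beta+d)}\sup_{|x|\le1}|\tilde f_n(x)-f(x)|\ge c\quad a.s.$

By (a), the local rate $r_n$ is sharp at the confidence level of Theorem 3.1, at every point of the unit ball. By (b), Corollary 3.2 gives the optimal strong rate away from the centre, and on the whole plane if $d=2$. By (c), Theorem 3.3 gives the optimal strong rate on $\mathbb R^d$ if $d\ge3$.

**Remark 3.5.** The choice of $\hat\mu_n$ matters. Let $\beta<1/2$, $\mu=0$ and $\Sigma=I$. Take a compactly supported generator satisfying $\mathscr H(\beta,\Lambda)$ with $g(s)=c_1+c_2|s-1|^\beta$ near $s=1$, where $c_2>0$. An estimator symmetric about the sample mean $\bar X_n$ takes the same value at $x=\bar X_n/|\bar X_n|$ and at $2\bar X_n-x$. For small $|\bar X_n|$, the values of $f$ at these points differ by at least $c_2|\bar X_n|^\beta$. The uniform error near the unit sphere is therefore at least of order $n^{-\beta/2}$ in probability. This is polynomially larger than the rate in Corollary 3.2.

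Our constants depend on $d$ and have not been optimized. We make no claim about efficient computation of an accepted pair.

## 4. Proofs

Write $\varepsilon=\varepsilon_n$. Until the end of the proof of Theorem 3.1, the constants $C$ and those implicit in $\asymp$ depend only on $d,p,K$. Lebesgue measure is denoted by $|\cdot|$ or $\lambda$.

**Lemma 4.1.** *The event $\Omega_n=\{\sup_{A\in\mathscr A}|\sqrt{P_n(A)}-\sqrt{P(A)}|\le\varepsilon\}$ has probability at least $1-n^{-2}$.*

**Proof.** We use the relative deviation inequalities of Vapnik and Chervonenkis [2, Theorem 5.1]. If a class has at most $\mathcal S$ traces on any $2n$ points, then each of

$$\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}},\qquad \sup_A\frac{P_n(A)-P(A)}{\sqrt{P_n(A)}}$$

exceeds $\varepsilon$ with probability at most $4\mathcal S e^{-n\varepsilon^2/4}$.

On a finite set, a member of $\mathscr A$ agrees with an intersection of eight sets $\{Q>0\}$, $\deg Q\le2$. These sets have VC dimension at most $(d+1)(d+2)/2$. By Sauer's lemma we may take $\mathcal S=(2n+1)^{4(d+1)(d+2)}$. Now use $|\sqrt u-\sqrt v|\le|u-v|/\sqrt{\max(u,v)}$. □

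**Lemma 4.2.** *Let $0\le\phi\le B$ be measurable, and let $M_1,M_2$ be measures with $|\sqrt{M_1(\phi>u)}-\sqrt{M_2(\phi>u)}|\le\delta$ for all $u>0$. Then*

$$\Big|\Big(\int\phi\,dM_1\Big)^{1/2}-\Big(\int\phi\,dM_2\Big)^{1/2}\Big|\le\delta\sqrt B.$$

**Proof.** Write $\int\phi\,dM_i=\int_0^BM_i(\phi>u)\,du$ and apply the triangle inequality in $L^2[0,B]$. □

The proof of Theorem 3.1 is deterministic on $\Omega_n$, and we assume from now on that this event occurs. The true pair then satisfies (2.1), so $(\hat\mu_n,\hat\Sigma_n)$ is an accepted pair.

A volume-preserving affine change of coordinates leaves $\mathscr A$ and the values of $q$ and $\hat q$ unchanged. We may therefore assume that

$$q(x)=|x|^2,\qquad \hat q(x)=|T^{-1}x|^2,\qquad Tx=Lx+m,\qquad L=\operatorname{diag}(e^{l_1},\dots,e^{l_d}).$$

Here $\sum l_i=0$, $l_1=\max l_i$ and $l_2=\min l_i$. Put $b=l_1-l_2$, so that $|l_i|\le b$ for all $i$.

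For an affine map $V$ with determinant $\pm1$ define

$$\ell(V)=\sup_{A\in\mathscr A}\big|\sqrt{P(VA)}-\sqrt{P(A)}\big|.$$

Then $\ell(V_1V_2)\le\ell(V_1)+\ell(V_2)$. For orthogonal $R$ we have $\ell(R)=0$, and (2.1) gives

$$\ell(TRT^{-1})\le4\varepsilon.\tag{4.1}$$

Let $\tau_v$ be translation by $v$, and let $D_u=\operatorname{diag}(e^u,e^{-u},1,\dots,1)$.

**Lemma 4.3.** *For every integer $j\ge1$:*

(a) $\ell(\tau_v)\le8j\varepsilon$ *if* $|v|\le4j|m|$;

(b) $\ell(D_u)\le40j\varepsilon$ *if* $|u|\le2jb$;

(c) $\ell(T)\le40d\varepsilon$;

(d) $b\le C\varepsilon$ *and* $b\le1/400$ *if* $n\ge n_0(d)$.

**Proof.** By subadditivity it suffices to prove (a) and (b) for $j=1$.

(a) Taking $R=-I$ in (4.1) gives the map $x\mapsto2m-x$. Composing it with $-I$ gives $\tau_{2m}$. After orthogonal conjugation, $\ell(\tau_v)\le4\varepsilon$ whenever $|v|=2|m|$. Since $d\ge2$, every vector of length at most $4|m|$ is a sum of two such vectors.

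(b) We have $LRL^{-1}=\tau_{-m}(TRT^{-1})\tau_m$, so $\ell(LRL^{-1})\le20\varepsilon$. If $R$ exchanges the first two coordinates, then $LRL^{-1}R=D_b$. Hence $\ell(D_b)\le20\varepsilon$.

Let $R_\varphi$ rotate the first two coordinates through the angle $\varphi$. The upper $2\times2$ block of $D_bR_\varphi D_b$ has determinant one. Its largest singular value is continuous in $\varphi$, and equals $e^{2b}$ at $\varphi=0$ and $1$ at $\varphi=\pi/2$. By the singular value decomposition, every $D_u$ with $|u|\le2b$ equals $R'D_bR_\varphi D_bR''$ for some $\varphi$ and orthogonal $R',R''$.

(c) For $i\ge2$, take the diagonal matrix with $e^{l_i}$ in position $i$, $e^{-l_i}$ in position $1$ and ones elsewhere. It is orthogonally conjugate to $D_{l_i}$, and the product of these $d-1$ matrices is $L$. Thus $\ell(T)\le8\varepsilon+40(d-1)\varepsilon$.

(d) For $A=\{x_2^2<x_1^2\}$, spherical symmetry gives $P(A)=1/2$ and $P(D_bA)=(2/\pi)\arctan e^{-2b}$. Therefore $\min(b,1)\le C\ell(D_b)\le C\varepsilon$. □

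From now on let $n\ge n_0(d)$, and put $t_0=(400|m|)^2$.

**Lemma 4.4.** (a) *For all $t\ge0$, $h>0$ and intervals $J\subset W(t,h)$,*

$$\Big|\sqrt{\hat N(J)}-\sqrt{N(J)}\Big|\le C\sqrt h\,\eta(t,h).$$

(b) *If $m\ne0$, there is $c_0\ge0$ such that, whenever $t+h\le6t_0$ and $J\subset W(t,h)$ is an interval,*

$$\big|\sqrt{N(J)}-\sqrt{c_0|J|}\big|\le C\sqrt h\,\eta(t,h).$$

**Proof.** Let $\phi(x)=s_d^{-1}|x|^{2-d}\mathbf 1\{|x|^2\in J\}$. Its upper level sets are bands, and $\phi\le C(t+h)^{1-d/2}$. Also,

$$\int\phi\,dP=N(J),\qquad\int\phi\circ T^{-1}\,dP_n=\hat N(J),\qquad\int\phi\,d\lambda=|J|.$$

Note that $\sqrt h\,\eta(t,h)=\varepsilon(t+h)^{(2-d)/4}$. Since $|\sqrt{P_n(TA)}-\sqrt{P(A)}|\le\varepsilon+\ell(T)$ on $\mathscr A$, part (a) follows from Lemmas 4.2 and 4.3(c).

For (b), let $B=\{|x|^2\le6t_0\}$ and $c_0=P(B)/|B|$. By Lemma 4.3(a), $\ell(\tau_v)\le C\varepsilon$ for $v\in B$. For $A\in\mathscr A$ with $A\subset B$, Fubini's theorem gives

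$$\frac1{|B|}\int_BP(A+v)\,dv=\frac1{|B|}\int_AP(B+y)\,dy.$$

By the triangle inequality in $L^2$, the square root of the left side is within $C\varepsilon$ of $\sqrt{P(A)}$. That of the right side is within $C\varepsilon\sqrt{|A|/|B|}$ of $\sqrt{c_0|A|}$. Hence $|\sqrt{P(A)}-\sqrt{c_0|A|}|\le C\varepsilon$, and Lemma 4.2 applies again. □

The next lemma is the main step. It converts approximate affine invariance of $P$ into approximate translation invariance of $N$.

**Lemma 4.5.** *Let $r>0$, and let $J$ and $J+a$ be intervals in $[r^2,4r^2]$. Suppose that $|a|\le r^2/8$ and $|a|\le15(|m|r+br^2)$. Then*

$$\big|\sqrt{N(J+a)}-\sqrt{N(J)}\big|\le C\varepsilon r^{1-d/2}.$$

**Proof.** We may assume $a>0$. Write $x=(x_1,x_2,y)$, where $y$ is absent if $d=2$. We shall find a map $V$, polynomials $Z,\psi$ of degree at most two in $(x_1,x_2)$, and numbers $\alpha,\alpha_0,\zeta$ with $\alpha\zeta=a$ and $\zeta>0$, such that:

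1. $\ell(V)\le C\varepsilon$ and $|Vx|^2=|x|^2+\alpha Z(x)+\alpha_0$.
2. $\psi\le32\zeta$ on $\{|x|\le2r\}$.
3. For each $|y|\le r/2$, the image of $\psi_+\,dx_1dx_2$ under $(x_1,x_2)\mapsto(s,z)=(|x|^2,Z(x))$ coincides with $ds\,dz$ on $[r^2,4r^2]\times[-\zeta,\zeta]$.

Here $\psi_+=\max(\psi,0)$. At least one of the following two cases occurs.

*Case $a\le30|m|r$.* Let $V$ translate the first coordinate by $\xi=2a/r\le60|m|$. Take

$$Z=x_1,\qquad\psi=2x_2,\qquad\alpha=2\xi,\qquad\alpha_0=\xi^2,\qquad\zeta=r/4.$$

Properties 1 and 2 follow from Lemma 4.3(a) and direct calculation. Each point of the rectangle has exactly one preimage with $x_2>0$, because $s-z^2-|y|^2>0$. The Jacobian has modulus $2x_2$, which gives property 3.

*Case $a\le30br^2$.* Define $u>0$ by $2\sinh2u=8a/r^2\le1$. Then $u\le2a/r^2\le60b$, and $\omega=e^{2u}/(1+e^{2u})$ lies in $[1/2,2/3]$. Take $V=D_u$ and

$$Z=\omega x_1^2-(1-\omega)x_2^2,\qquad\psi=2x_1x_2,\qquad\alpha=2\sinh2u,\qquad\alpha_0=0,\qquad\zeta=r^2/8.$$

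Properties 1 and 2 follow from Lemma 4.3(b) and direct calculation. The equations for a preimage are

$$x_1^2=(1-\omega)(s-|y|^2)+z,\qquad x_2^2=\omega(s-|y|^2)-z.$$

Both right sides are at least $r^2/8$ on the rectangle. Thus there are exactly two preimages with $x_1x_2>0$. The Jacobian has modulus $4x_1x_2$ at each, which gives property 3.

Now let $J'\subset[r^2,4r^2]$ and $H\subset[-\zeta,\zeta]$ be intervals, and put

$$\phi(x)=\psi_+(x)\,\mathbf 1\{|y|\le r/2,\ |x|^2\in J',\ Z(x)\in H\}.$$

The upper level sets of $\phi$ belong to $\mathscr A$, and $\phi\le32\zeta$. Let $c\,r^{d-2}$ be the volume of $\{|y|\le r/2\}$, with $c=1$ if $d=2$. By properties 1 and 3,

$$\int\phi(x)f(x)\,dx=c\,r^{d-2}|H|\,N(J'),$$

$$\int\phi(x)f(Vx)\,dx=c\,r^{d-2}\int_HN(J'+\alpha z+\alpha_0)\,dz.$$

By Lemma 4.2, the square roots of these two quantities differ by at most $\sqrt{32\zeta}\,\ell(V)$.

Since $a=\alpha\zeta$, the second quantity has the same value for $(J',H)=(J,[0,\zeta])$ and for $(J',H)=(J+a,[-\zeta,0])$. Consequently

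$$\sqrt{c\,r^{d-2}\zeta}\ \big|\sqrt{N(J+a)}-\sqrt{N(J)}\big|\le2\sqrt{32\zeta}\,\ell(V).\qquad\square$$

**Lemma 4.6.** *Let $t,t+a\ge0$ and $w(t+a,h)\asymp w(t,h)$. Suppose that measures $M_1,M_2$ satisfy*

$$\big|\sqrt{M_2(J+a)}-\sqrt{M_1(J)}\big|\le C\sqrt h\,\eta(t,h)$$

*for all intervals $J\subset W(t,h)$. Then*

$$S_{M_2}(t+a,h)\asymp S_{M_1}(t,h),\qquad|G_{M_2}(t+a,h)-G_{M_1}(t,h)|\le CS_{M_1}(t,h).$$

**Proof.** The first assertion follows by taking $J=W(t,h)$. For the second, put $M(J)=M_2(J+a)-M_1(J)$. If $|\sqrt u-\sqrt v|\le\delta$, then $|u-v|\le\delta(2\sqrt v+\delta)$. Hence $|M(J)|\le ChS_{M_1}(t,h)$ for all intervals $J\subset W(t,h)$. It remains to use

$$\int K\Big(\frac{s-t}h\Big)M(ds)=K(\tfrac12)M(W(t,h))+\int_{1/2}^1K'(v)M([t+vh,t+h])\,dv.\qquad\square$$

Fix $x\in\mathbb R^d$, and put $t=q(x)$ and $\hat t=\hat q(x)$. The eigenvalues of $L$ lie in $[e^{-b},e^b]$, so

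$$\big|\sqrt{\hat t}-\sqrt t\big|\le2(b\sqrt t+|m|).\tag{4.2}$$

The moment conditions on $K$ give

$$|G(t,h)-g(t)|\le CE(t,h).\tag{4.3}$$

**Lemma 4.7.** *If $t+h\ge t_0$, then $\hat S(\hat t,h)\asymp S(t,h)$ and $|\hat G(\hat t,h)-G(t,h)|\le CS(t,h)$.*

**Proof.** Put $r^2=(t+h)/3$ and $a=\hat t-t$. Then $\sqrt t\le\sqrt3\,r$, $|m|\le\sqrt3\,r/400$ and $b\le1/400$. By (4.2),

$$|a|\le15(|m|r+br^2),\qquad|a|\le r^2/8.$$

Both $W(t,h)$ and $W(\hat t,h)=W(t,h)+a$ therefore lie in $[r^2,4r^2]$, and $w(\hat t,h)\asymp w(t,h)$. Lemma 4.4(a) at $\hat t$ and Lemma 4.5 show that Lemma 4.6 applies with $M_1=N$ and $M_2=\hat N$. □

In the next two proofs, bandwidths belong to $\mathbb D$ unless stated otherwise. Let $\mathbb D_t$ be the set of $h$ such that $E(t,h')\le S(t,h')$ for all $h'\le h$.

**Lemma 4.8.** *If $\kappa\ge\kappa_0(d,p,K)$ and $h\in\mathbb D_t$, then $|\hat g_n(\hat t)-g(t)|\le C\kappa S(t,h)$.*

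**Proof.** The rule (2.2) has the following property:

$$z\ge0\text{ and }z\in I(\hat t,h')\text{ for all }h'\le h\quad\Longrightarrow\quad|\hat g_n(\hat t)-z|\le2\kappa\hat S(\hat t,h).\tag{4.4}$$

Indeed, $h$ is then admissible, and the interval of any admissible bandwidth meets $I(\hat t,h)$. So the supremum in (2.2) lies in $I(\hat t,h)$. Taking its positive part does not increase the distance to $z$.

By Lemma 4.7 and (4.3),

$$|\hat G(\hat t,h')-g(t)|\le C\hat S(\hat t,h')\qquad\text{if }h'\in\mathbb D_t\text{ and }t+h'\ge t_0.\tag{4.5}$$

If $t\ge t_0$, the assertion follows from (4.4) and Lemma 4.7, provided $\kappa_0$ exceeds the constant in (4.5).

Suppose now that $t<t_0$. Choose $h_0\in\mathbb D$ with $t_0\le h_0<2t_0$. By (4.2), $\hat t\le4t_0$. For $h'\le h_0$, Lemma 4.4(b) therefore applies both at $(t,h')$ and at $(\hat t,h')$. Use Lemma 4.6 with $a=0$ to compare $c_0\lambda$ with $N$ at $t$, and, with the help of Lemma 4.4(a), to compare $c_0\lambda$ with $\hat N$ at $\hat t$. This gives

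$$|G(t,h')-c_0|\le CS(t,h'),\qquad|\hat G(\hat t,h')-c_0|\le C\hat S(\hat t,h')\qquad(h'\le h_0).\tag{4.6}$$

It also gives $S(t,h')\asymp S_{c_0\lambda}(t,h')$ and $\hat S(\hat t,h')\asymp S_{c_0\lambda}(\hat t,h')$.

Put $S_0=S_{c_0\lambda}(0,h_0)$. For $0\le s\le4t_0$ and $h'\le h_0$ we have $w(s,h')\le Cw(0,h_0)$ and $w(s,h_0)\ge w(0,h_0)$. Hence

$$S_0\le C\min\{S(t,h'),\hat S(\hat t,h')\}\quad(h'\le h_0),\qquad S(t,h_0)+\hat S(\hat t,h_0)\le CS_0.\tag{4.7}$$

Consider first $h\le h_0$. For large $\kappa_0$, (4.6) shows that all the intervals $I(\hat t,h')$ with $h'\le h_0$ contain $c_0$. By (4.4) and (4.7),

$$|\hat g_n(\hat t)-c_0|\le C\kappa S_0\le C\kappa S(t,h).$$

Moreover, $|c_0-g(t)|\le CS(t,h)$ by (4.3) and (4.6). This proves the assertion.

Finally let $h>h_0$. Then $h_0\in\mathbb D_t$, so $|c_0-g(t)|\le CS_0$. By (4.6) and (4.7), the inequality in (4.5) extends to all $h'\le h_0$. For large $\kappa_0$, all the intervals $I(\hat t,h')$ with $h'\le h$ thus contain $g(t)$. We conclude by (4.4) and Lemma 4.7. □

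**Proof of Theorem 3.1.** Rounding $h$ down to $\mathbb D$ increases the expression in (3.1) by at most a constant factor. It therefore suffices to treat $h\in\mathbb D$ with $E(t,h)<\infty$.

If $h\in\mathbb D_t$, apply Lemma 4.8, using $N(W(t,h))/h\le\bar g(t,h)$ and $\varepsilon^2\asymp\ln n/n$.

Suppose that $h\notin\mathbb D_t$. The set $\mathbb D_t$ is nonempty, because $E(t,\cdot)$ is nondecreasing and $S(t,h')\ge\eta(t,h')^2\to\infty$ as $h'\to0$. Let $h^*$ be its largest element, and put $h_1=2h^*\le h$. Then $S(t,h_1)<E(t,h_1)$.

On polynomials of degree less than $p$, the supremum norm on $[0,1]$ is equivalent to the $L^1$ norm on $[1/2,1]$. Applying this to an approximating polynomial gives

$$\bar g(t,h_1)\le C\big(N(W(t,h_1))/h_1+E(t,h_1)\big).$$

With $\eta_1=\eta(t,h_1)\asymp\eta(t,h^*)$, we obtain

$$S(t,h^*)\le C\eta_1\big(\sqrt{\bar g(t,h_1)}+\eta_1\big)\le C\big(S(t,h_1)+E(t,h_1)\big)\le CE(t,h).$$

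Lemma 4.8 at $h^*$ gives the required bound. The argument holds for every $x$ on $\Omega_n$, so Lemma 4.1 completes the proof. □

From here on, constants may also depend on $\beta$, $\Lambda$ and, in the upper bounds, on $g$ and $\kappa$.

**Proof of Corollary 3.2.** Taylor's formula gives $E(t,h)\le\Lambda h^\beta$. Take $h=r_n(t)^{1/\beta}\le1$. Since $w(t,h)\asymp\max(h^{d/2},ht^{d/2-1})$, this choice satisfies

$$h^{2\beta}w(t,h)\asymp\ln n/n.\tag{4.8}$$

The right side of (3.1) is then at most $Ch^\beta$. Apply the Borel–Cantelli lemma. □

Let $\nu_n$ be the empirical distribution of $q(X_1),\dots,q(X_n)$.

**Lemma 4.9.** *Under the assumptions of Theorem 3.3, put $h=h_n$. Almost surely, for all large $n$, all $t\le h\ln^2n$ and all intervals $J\subset[t,t+2h]$,*

$$|\nu_n(J)-\nu(J)|\le Cw(t,h)h^\beta.$$

**Proof.** Let $2^{j-1}<n\le2^j$ and $H=h_{2^j}\asymp h$. Consider the cells $I_i=[iH,(i+1)H)$ with $0\le i\le Cj^2$, and put $v_i=w(iH,H)$. Then $\nu(I_i)\le Cv_i$, and $2^jv_i\ge\ln j$ for large $j$.

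By Bernstein's inequality, the number $k$ of the first $2^j$ values $q(X_l)$ that fall in $I_i$ is within $C\sqrt{2^jv_i\ln j}$ of its mean, except with probability $2j^{-4}$. Conditionally on $k$, the Dvoretzky–Kiefer–Wolfowitz inequality [13] applies to these $k$ values. It states that their empirical distribution function deviates by more than $u$ with probability at most $2e^{-2ku^2}$. Together these bounds give

$$\mathbb P\Big\{2^j\sup_{J\subset I_i}|\nu_{2^j}(J)-\nu(J)|>C\sqrt{2^jv_i\ln j}\Big\}\le4j^{-4}.$$

Partial sums $U_k$ of i.i.d. vectors in a Banach space satisfy

$$\mathbb P\{\max_{k\le n}\|U_k\|>u\}\le9\,\mathbb P\{\|U_n\|>u/30\}$$

by [14]. Apply this to finite families of intervals with rational endpoints and pass to the limit. The preceding bound then holds, with other constants, for $\max_{n\le2^j}n\sup_{J\subset I_i}|\nu_n(J)-\nu(J)|$. The exceptional probabilities are summable over $i$ and $j$.

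Each interval $[t,t+2h]$ meets a bounded number of cells, and these satisfy $v_i\le Cw(t,h)$. Finally, $w(t,h)\ge h^{d/2}$ and $h^{2\beta+d/2}=\ln\ln n/n$ imply

$$\sqrt{w(t,h)\ln\ln n/n}\le w(t,h)h^\beta.\qquad\square$$

**Proof of Theorem 3.3.** Almost surely, $\Omega_n$ occurs for all large $n$. We first show that $|m|\le C\varepsilon$. Lemma 4.3(a), applied to a half-space, gives $P(0<x_1\le|m|)\le C\varepsilon$. On the other hand, conditioning on $|x|$ shows that $P(0<x_1\le v)\ge c\min(v,1)$ with $c=c(g)>0$. Hence $b+|m|\le C\varepsilon$ for large $n$.

Put $h=h_n$. Since $\varepsilon^2=o(h)$, we have $h\ge t_0$ eventually. By (4.3), it suffices to prove that

$$|\hat G(\hat t,h)-G(t,h)|\le Ch^\beta\quad\text{uniformly in }x.$$

If $t\ge h\ln^2n$, then $w(t,h)\ge h^{d/2}\ln n$, because $d\ge3$. Thus $\eta(t,h)\le Ch^\beta$, and Lemma 4.7 gives the bound.

Let $t<h\ln^2n$, and put $\Delta=\varepsilon\sqrt h\ln n$. Then

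$$\Delta/h^{1+\beta}\le C(\ln n)^{3/2}h^{(d-2)/4}\to0.\tag{4.9}$$

By (4.2), $|\hat q(z)-q(z)|\le C\Delta$ whenever $q(z)$ or $\hat q(z)$ is at most $2h\ln^2n$. In particular, $|\hat t-t|\le C\Delta=o(h)$.

Let $\hat\nu_n$ be the empirical distribution of the $Y_i$. For an interval $J\subset W(\hat t,h)$ we have

$$\nu_n(J^-)\le\hat\nu_n(J)\le\nu_n(J^+),$$

where $J^-$ and $J^+$ arise by moving the endpoints of $J$ inwards and outwards by $C\Delta$. Both lie in $[t,t+2h]$, where the density of $\nu$ is at most $Cw(t,h)/h$. By Lemma 4.9 and (4.9),

$$|\hat\nu_n(J)-\nu(J)|\le Cw(t,h)h^\beta.$$

The difference $\hat G(\hat t,h)-G(\hat t,h)$ is the integral of $K((s-\hat t)/h)/(s_dhs^{d/2-1})$ against $\hat\nu_n-\nu$. On $W(\hat t,h)$, this function has supremum norm and total variation at most $C/w(t,h)$. Integration by parts, as in Lemma 4.6, gives $|\hat G(\hat t,h)-G(\hat t,h)|\le Ch^\beta$.

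Finally, $g$ is bounded and $K$ has bounded variation on $\mathbb R$. Therefore

$$|G(\hat t,h)-G(t,h)|\le C|\hat t-t|/h=o(h^\beta).\qquad\square$$

**Proof of Theorem 3.4.** Let $g_0$ be a smooth, compactly supported generator that equals a constant $c_*>0$ on $[0,4]$. Let $\varphi$ be smooth and supported on $[-1,1]$, with $0\le\varphi\le1$ and $\varphi(0)=1$. For $h\le1$, $0<\delta\le c_*/2$ and $s\ge0$ put

$$\chi_{t,h}(s)=\delta h^\beta\Big\{\varphi\Big(\frac{s-t}h\Big)-\gamma\,\varphi\Big(\frac{s-t}h-2\Big)\Big\}.$$

Choose $\gamma$ so that $\int\chi_{t,h}(|x|^2)\,dx=0$. Then $0<\gamma\le1$, because $s^{d/2-1}$ is nondecreasing. The support of $\chi_{t,h}$ lies in $[t-h,t+3h]$, and

$$\chi_{t,h}(t)=\delta h^\beta,\qquad\int\chi_{t,h}(|x|^2)^2\,dx\le C\delta^2h^{2\beta}w(t,h).\tag{4.10}$$

Adding to $g_0$ any signed sum of such functions, with nonoverlapping supports in $[0,4]$, gives a generator satisfying $\mathscr H(\beta,\Lambda)$ for a fixed $\Lambda$.

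(a) Let $t=|x|^2$ and $h=r_n(t)^{1/\beta}$, and compare $g_0$ with $g_0+\chi_{t,h}$. By (4.8) and (4.10), the Kullback–Leibler divergence $\mathcal K$ between the two laws of the sample is at most $C\delta^2\ln n$. This is at most $\frac12\ln n$ for small $\delta$. Every test between the two laws has an error probability of at least $e^{-\mathcal K}/4$ under one of them [18, Theorem 2.2]. Since the values of the densities at $x$ differ by $\delta r_n(t)$, assertion (a) follows.

(b), (c) We choose $t_j$, $h_j$ and sample sizes $n_j$ for $j\ge2$ as follows.

- For (b), let $h_j=j^{-2}$, place the intervals $[t_j-h_j,t_j+3h_j]$ consecutively in $[1,4]$, and put $n_j=\lceil h_j^{-2\beta-1}\ln j\rceil$.
- For (c), let $h_j=8^{-j}$, $t_j=2h_j$ and $n_j=\lceil h_j^{-2\beta-d/2}\ln j\rceil$.

In both cases the supports of the functions $\chi_j=\chi_{t_j,h_j}$ do not overlap, and $h_j^\beta$ has the order of the asserted rate at $n=n_j$. By (4.10),

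$$n_j\int\chi_j(|x|^2)^2\,dx\le C\delta^2\ln j.\tag{4.11}$$

Let $\omega_j$ be independent uniform signs. Given $\omega$, draw the observations with generator $g_0+\sum_j\omega_j\chi_j$. Fix $x_j$ with $|x_j|^2=t_j$, and let $\tilde\omega_j\in\{-1,1\}$ be the sign of $\tilde f_{n_j}(x_j)-c_*$. On the event $B_j=\{\tilde\omega_j\ne\omega_j\}$, the error at $x_j$ is at least $\delta h_j^\beta$. We show that infinitely many $B_j$ occur almost surely.

Because the supports do not overlap, the likelihood factorizes over the signs. Given $X_1,\dots,X_{n_j}$, the signs are therefore independent, and the log-odds of $\omega_j$ are

$$\xi_j=\sum_{i\le n_j}\ln\frac{c_*+\chi_j(|X_i|^2)}{c_*-\chi_j(|X_i|^2)}.$$

Each summand equals $2\chi_j/c_*+O(\chi_j^2)$, and $\chi_j(|x|^2)$ integrates to zero. By (4.11), conditionally on $\omega$, both the absolute value of the mean of $\xi_j$ and its variance are at most $C\delta^2\ln j$. For small $\delta$, Chebyshev's inequality yields

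$$\mathbb P\{|\xi_j|>\tfrac12\ln j\}\to0.$$

Let $\mathscr F_j=\sigma(X_1,\dots,X_{n_{j+1}},\omega_2,\dots,\omega_j)$. Then $B_j\in\mathscr F_j$ and

$$\mathbb P(B_j\mid\mathscr F_{j-1})\ge(1+e^{|\xi_j|})^{-1}.$$

With probability tending to one as $k\to\infty$, at least half of the indices $j\in[k,2k)$ satisfy $|\xi_j|\le\frac12\ln j$. These indices contribute at least $k/(2+2\sqrt{2k})$ to $\sum_j\mathbb P(B_j\mid\mathscr F_{j-1})$. Hence the series diverges almost surely.

By Lévy's extension of the Borel–Cantelli lemma [20, Theorem 12.15], infinitely many $B_j$ occur almost surely on the event that this series diverges. Fubini's theorem now provides a fixed $\omega$ for which they do so with probability one. This proves (b) and (c). □
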